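# Neural Collapse Beyond Global Minimizers: A Sharp Temperature Scale for Prototype Contrast on the Hypersphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Koromilas et al. (2026) proved that the global minimizers of NormFace, NTCE and NONL exhibit Neural Collapse (NC) when the $K$ classes are balanced and the dimension satisfies $d\ge K$. We relax all three requirements: global optimality, balance and dimension. Our main result concerns NONL. If the inverse temperature is at most a small constant times $\sqrt{d\log d}$, then *every second-order critical point has exact within-class collapse, for any number of classes and any class sizes*. When $d\ge K-1$, it is also the unique global minimizer up to an orthogonal map. The scale $\sqrt{d\log d}$ is optimal: above a larger constant multiple of it, we construct local minimizers that do not collapse. For $d\ge K+1$ we show that all three losses have benign landscapes at every temperature, and that $d\ge K$ does not suffice for NTCE and NONL. Finally, the global minimizers of these two losses collapse within classes in every dimension.

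## 1 Introduction

Training is a local search, yet the guarantee behind prototype contrast on the hypersphere concerns global optima. Koromilas et al. (2026) introduced the losses NTCE and NONL and showed that, like NormFace (Wang et al., 2017), they are minimized only by Neural Collapse (Papyan et al., 2020). Their theorem needs equal class sizes and one dimension per class, and it leaves open whether an optimizer can stop elsewhere. *When is local optimality enough to force collapse?*

The obstacle is the curvature of the sphere. Stationarity gives each feature a Lagrange multiplier, and two features of one class can stay apart only if their multipliers have a nonpositive sum. A feature with a negative multiplier is stable only if the other prototypes put substantial softmax weight on it. We call this weight its *load*. NTCE and NONL normalize over samples rather than classes, so a single feature can carry an exponentially large load. We show that for NONL the first- and second-order conditions keep the load small, uniformly in the label distribution. This leads to **four contributions**.

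**C1.** We prove **collapse independent of the number of classes**. For $d\ge10$ and $1/\tau\le\frac1{40}\sqrt{d\log d}$, every second-order critical point of NONL collapses within classes. It is globally optimal if $d\ge K-1$ (Theorem 4.3).

**C2.** We prove that this **temperature scale is optimal** up to an absolute constant (Theorem 4.4).

**C3.** For $d\ge K+1$ we prove a **benign landscape at every temperature and for all class sizes** (Theorem 4.2). Examples show that $K+1$ cannot be lowered in general (Proposition 4.5).

**C4.** We describe **global minimizers without balance**. They are unique up to an orthogonal map for $d\ge K-1$, and for NTCE and NONL they collapse within classes in every dimension (Theorem 4.1).

## 2 Related Work

**Global optimality of collapse.** For balanced data, NC is optimal for norm-constrained cross-entropy and for the supervised contrastive loss (Graf et al., 2021; Yaras et al., 2022). Under imbalance, contrastive losses that compare samples with samples have collapsed and essentially unique minimizers, provided $d$ is about $K$ or larger (Vock et al., 2026; Nguyen et al., 2026). Reweighting the classes restores the simplex (Li et al., 2026; Jeong et al., 2026). Alcala et al. (2026) study optimal geometries for $d+2\le K\le2d$. *We treat the unweighted losses that contrast prototypes with samples, and obtain within-class collapse with no relation between $d$ and $K$.*

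**Optimization landscapes.** Two results are closest to ours. Yaras et al. (2022) prove that NormFace has a benign landscape for balanced classes when $d>K$ and $1/\tau$ is below roughly $2d$. They conjecture that the temperature condition is unnecessary. Behnia and Thrampoulidis (2024) prove that local minima of the supervised contrastive loss are global when $d>K$. They relax the spheres to balls and assume a lower bound on $\tau$ that depends on the class sizes. On balls the multipliers are automatically nonnegative, so the obstacle studied here does not arise. *Neither result covers NTCE or NONL.*

**Proof techniques.** Certifying optimality through an unused direction comes from low-rank semidefinite programming (Burer and Monteiro, 2003; Journée et al., 2010). Both papers above use it, and so does our Theorem 4.2. Averaging the Hessian over projected directions follows Mei et al. (2017). Behnia and Thrampoulidis (2024) also compare the stationarity conditions of two features in a class, and Súkeník et al. (2024) use an exchange argument similar to that of Theorem 4.1(a). *The new ingredients are a load bound that is uniform over label distributions and the construction that matches it.*

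## 3 Preliminaries

**Notation.** There are $K\ge2$ classes and $M$ samples with labels $y_j$. Class $c$ has index set $I_c$, size $n_c\ge1$ and feature mean $\mu_c$. The data are *balanced* if all $n_c$ are equal. The temperature is $\tau>0$, and $\beta=1/\tau$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 3.1 Normalized Losses

We use the unconstrained features model. Features $u_j$ and prototypes $w_c$ are free unit vectors in $\mathbb R^d$, $d\ge2$, stored as the rows of $U$ and $W$. With $S_{cj}=w_c^\top u_j$, the losses are

$$
\mathcal L_{\rm NF}=-\frac1M\sum_j\log\frac{e^{\beta S_{y_jj}}}{\sum_ce^{\beta S_{cj}}},\qquad
\mathcal L_{\rm NTCE/NONL}=-\frac1M\sum_j\log\frac{e^{\beta S_{y_jj}}}{\sum_{k\in D_{y_j}}e^{\beta S_{y_jk}}},
$$

where $D_c=[M]$ for NTCE and $D_c=[M]\setminus I_c$ for NONL.

A *second-order critical point* has zero Riemannian gradient and a positive semidefinite Riemannian Hessian on the product of spheres. Every local minimizer is one.

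### 3.2 Neural Collapse

- **(NC1) Within-class collapse:** $u_j=\mu_{y_j}$ for all $j$.
- **(NC2) Regular simplex:** $\|\mu_c\|=1$ and $\mu_c^\top\mu_{c'}=-1/(K-1)$ for $c\ne c'$.
- **(NC3) Alignment:** $w_c=\mu_c$ for all $c$.

Theorem 4.1 of Koromilas et al. (2026) states that, for balanced data and $d\ge K$, every global minimizer of the three losses satisfies NC1–NC3.

The full conclusion cannot extend to all dimensions and class sizes. NC2 requires $d\ge K-1$. Moreover, at an NC1–NC3 configuration, stationarity of NTCE or NONL in $w_c$ requires $\sum_{c'\ne c}n_{c'}\mu_{c'}$ to be parallel to $\mu_c$. For $K\ge3$ this forces balance. In general we therefore ask for NC1.

## 4 Collapse from Local Optimality

### 4.1 Revisiting Global Minimizers

We first identify the target of optimization when the classes are not balanced.

**Theorem 4.1 (Global minimizers for all class sizes).** *Let the temperature and class sizes be arbitrary.*

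*(a) In every dimension, every global minimizer of NTCE or NONL satisfies NC1.*

*(b) If $d\ge K-1$, each of the three losses has a unique global minimizer up to an orthogonal map. It satisfies NC1, and it satisfies NC1–NC3 for balanced data.*

With more dimensions than classes, this minimizer is the only second-order critical point.

**Theorem 4.2 (Benign landscape at every temperature).** *If $d\ge K+1$, every second-order critical point of NormFace, NTCE or NONL is a global minimizer, for all temperatures and class sizes.*

Both theorems are proved in Appendix A.

### 4.2 Revisiting NONL: Any Number of Classes

When $K>d$, the prototypes may span the whole space, and no unused direction is available. Our main theorem, proved in Appendix B, does not need one.

**Theorem 4.3 (Collapse at every second-order critical point).** *Suppose*

$$d\ge10\qquad\text{and}\qquad\beta\le\tfrac1{40}\sqrt{d\log d}.$$

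*For any $K$ and any class sizes, every second-order critical point of NONL has the following properties.*

*(a) It satisfies NC1.*

*(b) If $d\ge K-1$, it is a global minimizer. For balanced data it then satisfies NC1–NC3.*

*(c) For balanced data and any $K$, it satisfies NC3 approximately:*

$$\frac1K\sum_c\|w_c-\mu_c\|^2\le\frac{4(1+\beta)}{d-1}+\frac4K .$$

For large $\beta$, a dimension of order $\beta^2/\log\beta$ thus suffices for exact within-class collapse, however many classes there are.

### 4.3 Sharpness

**Theorem 4.4 (The scale $\sqrt{d\log d}$ is optimal).** *There is an absolute constant $C$ with the following property. Whenever $d\ge4$ and $\beta\ge C\sqrt{d\log d}$, there are $K\le d^3+2d$ and class sizes for which NONL has a local minimizer violating NC1. Whenever $d\ge4$ and $\beta\ge\sqrt d\,(4+\log d)$, such a local minimizer exists with $2d$ balanced classes.*

By Theorem 4.1(a), these local minimizers are not global. The next examples show that spurious minima also occur in dimensions where the simplex fits.

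**Proposition 4.5 (Spurious minima near the simplex dimension).** *Balanced data admit a local minimizer violating NC1 in the following cases:*

*(a) for NTCE and NONL, when $d=K=2$ and $n_1=n_2=2$, at every temperature;*

*(b) for NONL, when $K\ge3$, $d=K-1$ and $\beta\ge K/2$, for a suitable common class size.*

Part (a) shows that the theorem of Koromilas et al. (2026) becomes false if "global" is simply replaced by "local". The proofs are in Appendix C.

## 5 Discussion

For NONL, the number of classes and the temperature give two independent sufficient conditions for collapse: $d\ge K+1$, or $\beta\lesssim\sqrt{d\log d}$. The example behind Theorem 4.4 shows how collapse fails when both are violated. Many rare classes have prototypes that lean slightly toward one direction. Together they create a narrow well in the loss, which traps a sample from a frequent class.

### 5.1 Limitations

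**(i)** The results concern full-batch losses with unconstrained features and give no iteration counts. **(ii)** The constants in Theorems 4.3 and 4.4 are far apart. At $\tau=0.1$, Theorem 4.3 needs $d>10^4$, so Theorem 4.2 is the relevant statement for common benchmarks. **(iii)** For balanced data alone, our two temperature bounds differ by a factor of order $\sqrt{\log d}$. **(iv)** For $K>d+1$, Theorem 4.3 does not assert global optimality. **(v)** We do not know whether Theorem 4.3 holds for NTCE, or whether Theorem 4.2 holds for NTCE and NONL when $d=K\ge3$.

## 6 Conclusion

Collapse under prototype contrast follows from much weaker assumptions than global optimality on balanced data. For NONL, second-order stationarity forces within-class collapse for every label distribution up to an inverse temperature of order $\sqrt{d\log d}$, and no further. Once the dimension exceeds the number of classes, it forces global optimality for all three losses at every temperature.

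## A Optimality of the Normalized Losses

### Step 1: first- and second-order conditions

We work with $F=\tau M\mathcal L$, which is convex in $S$. For NormFace, put $q_{cj}=e^{\beta S_{cj}}/\sum_{c'}e^{\beta S_{c'j}}$. For NTCE and NONL, put

$$q_{cj}=\frac{n_c\,e^{\beta S_{cj}}\,\mathbf 1\{j\in D_c\}}{\sum_{k\in D_c}e^{\beta S_{ck}}},\qquad\text{so that}\qquad\sum_jq_{cj}=n_c .$$

Then $A_{cj}:=-\partial F/\partial S_{cj}=\mathbf 1\{y_j=c\}-q_{cj}$, and $A_{cj}<0$ for $c\ne y_j$. A point is critical if and only if there are real multipliers $\alpha_c,\lambda_j$ with

$$\sum_jA_{cj}u_j=\alpha_cw_c,\qquad\sum_cA_{cj}w_c=\lambda_ju_j.\tag{1}$$

In particular, $\sum_c\alpha_c=\sum_j\lambda_j=\langle A,S\rangle$. Each column of $A$ sums to zero for NormFace, and each row does for the other losses. Hence

$$\sum_c\alpha_cw_c=0\ \ \text{(NormFace)},\qquad\sum_j\lambda_ju_j=0\ \ \text{(NTCE, NONL)}.\tag{2}$$

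For tangent vectors $\dot w_c\perp w_c$ and $\dot u_j\perp u_j$, set $\dot S_{cj}=\dot w_c^\top u_j+w_c^\top\dot u_j$. Differentiating twice along geodesics gives the Hessian

$$H=\sum_c\alpha_c\|\dot w_c\|^2+\sum_j\lambda_j\|\dot u_j\|^2-2\sum_{c,j}A_{cj}\dot w_c^\top\dot u_j+V(\dot S).\tag{3}$$

Here $V$ is the Hessian of $F$ in $S$. It equals $\beta\sum_j\operatorname{Var}_{c\sim q_{\cdot j}}\dot S_{cj}$ for NormFace and $\beta\sum_cn_c\operatorname{Var}_{j\sim q_{c\cdot}/n_c}\dot S_{cj}$ otherwise. In all cases

$$0\le V(\dot S)\le\beta\sum_{c,j}q_{cj}\dot S_{cj}^2.\tag{4}$$

Subtract the equations (1) for two features and take the inner product with $u_j-u_k$:

$$\sum_c(q_{cj}-q_{ck})(S_{cj}-S_{ck})=(w_{y_j}-w_{y_k})^\top(u_j-u_k)-(\lambda_j+\lambda_k)(1-u_j^\top u_k).\tag{5}$$

If $y_j=y_k$, the left side is nonnegative. This holds termwise for NTCE and NONL, and by convexity of log-sum-exp for NormFace. Therefore

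$$y_j=y_k\ \text{ and }\ \lambda_j+\lambda_k>0\quad\Longrightarrow\quad u_j=u_k.\tag{6}$$

### Step 2: a certificate

Let $X=[W;U]$, let $D_\alpha,D_\lambda$ be the diagonal matrices of multipliers, and define

$$Y=\begin{pmatrix}D_\alpha&-A\\-A^\top&D_\lambda\end{pmatrix}.$$

Condition (1) says that $YX=0$.

**Lemma A.1 (Certificate).** *(i) Suppose $Y\succeq0$ at a critical point. Then the point minimizes $F$ among configurations of all dimensions, has positive multipliers, satisfies NC1, and spans at most $K-1$ dimensions.*

*(ii) If the vectors of a second-order critical point do not span $\mathbb R^d$, then $Y\succeq0$.*

*Proof.* (i) For a configuration $X'$ of any dimension, convexity gives

$$F(S')-F(S)\ge-\langle A,S'-S\rangle=\tfrac12\langle Y,X'X'^\top\rangle\ge0.\tag{7}$$

Every row of $Y$ has a nonzero off-diagonal entry, so its diagonal is positive. Now (6) gives NC1. By (1), the features and the prototypes have the same span. By (2), it has dimension at most $K-1$.

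(ii) Let $e$ be a unit vector orthogonal to the configuration. For $\dot w_c=\xi_ce$ and $\dot u_j=\zeta_je$ we have $\dot S=0$. Thus $H$ is the quadratic form of $Y$ at the arbitrary vector $(\xi,\zeta)$. ∎

**Proof of Theorem 4.2.** Suppose $\lambda_j=0$ for some $j$. By (1), the prototypes are linearly dependent. Since $d\ge K+1$, some unit vector $e$ is orthogonal to all of them and to $u_j$. Choose $c\ne y_j$ and move only $w_c$ and $u_j$, with $\dot w_c=e$ and $\dot u_j=te$. Then $\dot S$ does not depend on $t$. Hence $H=\alpha_c+V(\dot S)-2tA_{cj}$ is negative for some $t$, a contradiction.

So all $\lambda_j\ne0$, and (1) puts every feature in the span of the prototypes. This span has dimension at most $K<d$, and Lemma A.1 applies. ∎

### Step 3: global minimizers

**Proof of Theorem 4.1(b).** By the preceding proof, global minimizers in dimensions $d\ge K+1$ have $Y\succeq0$. By Lemma A.1, the minimum value is therefore the same for all $d\ge K-1$. Padding with zeros shows that every global minimizer in such a dimension has $Y\succeq0$, and hence satisfies NC1.

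Let $X,X'$ be two minimizers. Equality in (7) gives $YX'=0$, so $X'$ satisfies (1) and (2) with the same $A,\alpha,\lambda$ as $X$. It also shows that $F$ is affine between $S$ and $S'$. Thus $\Delta=S'-S$ has $V(\Delta)=0$.

For NormFace, each column of $\Delta$ is therefore constant. For NTCE, each row is constant. For NONL, row $c$ is constant outside $I_c$, and it is constant on $I_c$ by NC1. These two constants agree because $\sum_jA_{cj}\Delta_{cj}=\alpha_c-\alpha_c=0$.

In each case, (2) and positivity of the multipliers give $\Delta=0$. Equations (1) express $WW^\top$ and $UU^\top$ through $A,S,\alpha,\lambda$. Hence $XX^\top=X'X'^\top$, which proves uniqueness.

Finally, let all classes have size $n$ and consider an NC1–NC3 configuration. By symmetry and the zero row or column sums, $A_{cj}=\kappa(\mathbf 1\{y_j=c\}-1/K)$ for some $\kappa>0$. Then (1) holds with $\alpha_c=n\kappa$ and $\lambda_j=\kappa$. The operator norm of $A$ is $\kappa\sqrt n$, so $Y\succeq0$. This configuration is thus the minimizer. ∎

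For NTCE and NONL, auxiliary offsets $b\in\mathbb R^K$ decouple the features. Define

$$\phi_c(u)=-w_c^\top u+\tau\sum_{c'}e^{\beta(w_{c'}^\top u-b_{c'})},\qquad\widetilde F(W,b,U)=\sum_j\big[\phi_{y_j}(u_j)+b_{y_j}\big],\tag{8}$$

omitting $c'=c$ for NONL. The minimum over $b$ is attained at $e^{-\beta b_c}=n_c/\sum_{k\in D_c}e^{\beta S_{ck}}$. It equals $F$ plus a constant.

**Proof of Theorem 4.1(a).** Take a global minimizer and its optimal $b$. Each $u_j$ minimizes $\phi_{y_j}$ on the sphere. So if $y_j=y_k$, replacing $u_j$ by $u_k$ gives another minimizer of $\widetilde F$ with the same $W$ and $b$.

Fix $c\ne y_j$. Stationarity in $b_c$ at both minimizers gives $q_{cj}=q_{ck}$, so $u_j-u_k\perp w_c$. Stationarity in $w_c$ at both shows that $q_{cj}(u_j-u_k)$ is a multiple of $w_c$. Hence $u_j=u_k$. ∎

## B Collapse of NONL for Any Number of Classes

We prove Theorem 4.3. Fix a second-order critical point. For $K<d$, parts (a) and (b) follow from Appendix A, so assume $K\ge d$ in Steps 1–4. Set

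$$r=\lceil d/2\rceil,\qquad h=d-r-2\ge d/4,\qquad\epsilon=\beta/r,\qquad\delta=2\beta/h.$$

The hypotheses give $\beta/d\le1/80$. Thus $\epsilon\le2\beta/d\le1/40$ and $\delta\le8\beta/d\le1/10$.

### Step 1: setting aside the largest classes

For a set $J$ of classes, write $n_J=\sum_{c\in J}n_c$. Start from $J=[K]$. Repeatedly remove a largest class while its size exceeds $\delta n_J$, stopping after at most $h$ removals. The final $J$ is nonempty because $K>h$. One of the following holds:

- **Case I:** $n_c\le\delta n_J$ for all $c\in J$.
- **Case II:** $n_J\le(1-\delta)^hM\le e^{-2\beta}M$, and $n_c\le M/2$ for all $c\in J$.

Define the load of feature $j$ as $Q_j=\sum_{c\in J}q_{cj}$. Choose an $r$-dimensional subspace orthogonal to $u_j$, to $w_{y_j}$, and to every $w_c$ with $c\notin J$. Let $\Pi_j$ be the orthogonal projection onto it.

Move only $u_j$, and sum (3) over an orthonormal basis of this subspace. By (4), $r\lambda_j+\beta Q_j\ge0$, that is,

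$$\lambda_j\ge-\epsilon Q_j.\tag{9}$$

### Step 2: bounding the load

**Lemma B.1 (Load bound).** *For every $j$, $\epsilon Q_j<1/10$.*

*Proof.* In Case II, $q_{cj}\le e^{2\beta}n_c/(M-n_c)$ gives $Q_j\le2$, which suffices.

Consider Case I, and put $t=\frac12\log d$. For $p,p'>0$, the bound $\log v\ge1-1/v$ gives $p\log(p/p')\ge(t+1)p-e^tp'$ and $p'\log(p'/p)\ge p'-p$. Adding them yields

$$(p-p')\log(p/p')\ge tp-e^tp'.\tag{10}$$

Apply (5) to $j$ and any feature $k$. By (9), its right side is at most $4+2\epsilon(Q_j+Q_k)$. We bound the terms on the left as follows.

- A term with $c\notin\{y_j,y_k\}$ equals $\tau(q_{cj}-q_{ck})\log(q_{cj}/q_{ck})\ge0$. We use (10) if $c\in J$ and drop the term otherwise.
- The terms with $c\in\{y_j,y_k\}$ total at least $-2q_{y_jk}-2q_{y_kj}$, since $q_{y_jj}=q_{y_kk}=0$.

Therefore

$$\tau t\,(Q_j-q_{y_kj})-\tau e^tQ_k\le4+2\epsilon(Q_j+Q_k)+2q_{y_jk}+2q_{y_kj}.\tag{11}$$

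Let $R$ be the set of samples with label in $J\cup\{y_j\}$. The row sums of $q$ and the Case I condition give

$$\sum_{k\in R}Q_k\le n_J\le|R|,\qquad\sum_{k\in R}q_{y_jk}\le n_{y_j}\le|R|,\qquad\sum_{k\in R}q_{y_kj}=\sum_{c\in J}n_cq_{cj}\le\delta|R|Q_j.$$

Average (11) over $k\in R$ and multiply by $\beta$:

$$\big[(1-\delta)t-2\beta(\epsilon+\delta)\big]Q_j\le e^t+(6+2\epsilon)\beta\le\sqrt d+7\beta.$$

The bracket is at least $0.45\log d-20\beta^2/d\ge0.4375\log d$. Since $\sqrt{\log d}>1.5$,

$$\epsilon(\sqrt d+7\beta)\le\frac{\sqrt{\log d}}{20}+\frac{14\log d}{1600}\le0.0421\log d.$$

Hence $\epsilon Q_j\le0.0421/0.4375<1/10$. ∎

### Step 3: within-class collapse

Fix a class $c$. For $g\in\mathbb R^d$, move only this class, with

$$\dot w_c=\tfrac15(I-w_cw_c^\top)g,\qquad\dot u_j=\Pi_jg\quad(j\in I_c).$$

Sum (3) over an orthonormal basis of vectors $g$. For $j\in I_c$ we have $A_{cj}=1$ and $\Pi_jw_c=0$. Together with (4), this gives

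$$0\le\frac{(d-1)\alpha_c+\beta n_c}{25}-\frac{2rn_c}5+r\sum_{j\in I_c}(\lambda_j+\epsilon Q_j).$$

Now $\alpha_c=\sum_jA_{cj}S_{cj}\le2n_c$ and $2(d-1)+\beta\le5r$. So some $j\in I_c$ has $\lambda_j+\epsilon Q_j\ge1/5$.

By Lemma B.1, this $j$ has $\lambda_j>1/10$. By the same lemma and (9), every $k$ has $\lambda_k>-1/10$. Thus (6) gives $u_k=u_j$ for all $k\in I_c$, which proves (a). Equal features of one class have equal multipliers, so all $\lambda_k$ are positive.

### Step 4: global optimality

We claim that every $\alpha_c$ is positive too. Put $a=\alpha_c/n_c$ and $m=\sum_kq_{ck}u_k/n_c$. Then (1) reads $\mu_c-m=aw_c$. By NC1, $\|\mu_c\|=1$, so $1-\|m\|^2\le2(1-\|m\|)\le2|a|$.

Move only $w_c$, and sum (3) over an orthonormal basis of $w_c^\perp$, using the variance formula for $V$. This gives

$$0\le(d-1)a+\beta(1-\|m\|^2)\le(d-1)a+2\beta|a|.$$

Since $d-1>2\beta$, we get $a\ge0$. If $a=0$, the unit vector $\mu_c$ is an average of all features outside $I_c$ with positive weights. All features would then coincide, contradicting (2). This proves the claim.

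By (1), (2) and NC1, the configuration spans at most $K-1$ dimensions. Let $d\ge K-1$. If the configuration does not span $\mathbb R^d$, Lemma A.1 proves (b).

Otherwise $U$ has rank $K-1$. Put $B=D_\alpha^{-1/2}AD_\lambda^{-1/2}$. By (1), $B^\top B\,D_\lambda^{1/2}U=D_\lambda^{1/2}U$, so $B$ has at least $K-1$ singular values equal to $1$. The columns of $A$ depend only on the class and add up to zero, so $B$ has rank at most $K-1$. Its operator norm is therefore $1$. Thus $Y\succeq0$, and Lemma A.1 again proves (b).

### Step 5: approximate alignment

Let $K$ be arbitrary. Repeat the test of Step 3 with $\dot w_c=(I-w_cw_c^\top)g$ and $\dot u_j=(I-u_ju_j^\top)g$ for $j\in I_c$. The product of the two projections has trace $d-2+S_{cj}^2\ge d-2$. Summing over $g$ and $c$ gives

$$0\le2(d-1)\langle A,S\rangle-2(d-2)M+2\beta M.$$

Suppose the data are balanced, and let $\bar w,\bar\mu$ be the averages of the $w_c$ and the $\mu_c$. A softmax-weighted average of similarities is at least their plain average. Hence $\alpha_c/n_c\le\frac K{K-1}w_c^\top(\mu_c-\bar\mu)$, and so

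$$1-\frac1K\sum_cw_c^\top\mu_c+\bar w^\top\bar\mu\le\frac{1+\beta}{d-1}+\frac1K.$$

Write $E=\frac1K\sum_c\|w_c-\mu_c\|^2$. The left side equals $E/2+\bar w^\top\bar\mu$. Since $\bar w^\top\bar\mu\ge-\frac14\|\bar w-\bar\mu\|^2\ge-E/4$, part (c) follows. ∎

## C Local Minimizers without Collapse

### Step 1: trapping one sample

Let $K\ge d$, and fix rational class weights $\nu_c>0$. For a collection $z=(w_c,\mu_c)_{c\le K}$ of unit vectors, put $Z_c=\sum_{c'\ne c}\nu_{c'}e^{\beta w_c^\top\mu_{c'}}$ and

$$f(z)=\sum_c\nu_c\big[-w_c^\top\mu_c+\tau\log Z_c\big],\qquad\psi_z(u)=-w_1^\top u+\tau\sum_{c\ne1}\frac{\nu_ce^{\beta w_c^\top u}}{Z_c}.$$

Thus $f$ is the collapsed NONL objective, and $\psi_z$ is the potential felt by one extra sample of class 1. To remove rotations, we restrict $z$ to the manifold $\mathcal S$ on which the matrix with columns $w_1,\dots,w_d$ is upper triangular with positive diagonal.

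**Lemma C.1 (Trap).** *Let $\mathcal N\subset\mathcal S$ be compact and let $T$ be a closed spherical cap. Suppose that every minimizer $z$ of $f$ on $\mathcal N$ is interior to $\mathcal N$ in $\mathcal S$, and satisfies*

$$\mu_1\notin T,\qquad\min_T\psi_z<\min_{\partial T}\psi_z.$$

*Then, for some $n$, NONL with class sizes $n\nu_c$ has a local minimizer violating NC1.*

*Proof.* Take $n$ with all $n\nu_c$ integers. Consider configurations in which one special sample of class 1 lies at a point $u\in T$, while the prototypes and all other samples are placed according to some $z\in\mathcal N$. Let $(z_n,u_n)$ minimize $F$ over this compact family.

Up to additive constants, $F/n\to f$ uniformly on the family. Along a subsequence, $z_n$ therefore converges to a minimizer $z$ of $f$. By (8), $u_n$ minimizes $\phi_1$ on $T$, where $\phi_1$ uses the optimal offsets at $(z_n,u_n)$. These functions converge uniformly to $\psi_z$. For large $n$ in the subsequence, $z_n$ and $u_n$ are thus interior, and the other samples of class 1 lie outside $T$.

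Now take any configuration close to this one. Gram–Schmidt gives an orthogonal map near the identity that restores the triangular form. Apply it and choose the optimal offsets. In each class, replace all ordinary samples by one of them with the least value of $\phi_c$. By (8), this does not increase $F$. The result belongs to the family above, so its value is at least that of $(z_n,u_n)$. ∎

### Step 2: the cross-polytope

Let $d\ge4$ and $\beta\ge4$. Take $2d$ classes of weight 1, labelled $+1,\dots,+d,-1,\dots,-d$. Write $f_0$ for their objective, and $z_0^*$ for the configuration $w_{\pm i}=\mu_{\pm i}=\pm e_i$. Put $q=1/(2d-2+e^{-\beta})$ and $\theta=qe^{-\beta}$.

**Lemma C.2 (Stability).** *The point $z_0^*$ is critical for $f_0$. Its Hessian on $\mathcal S$ has all eigenvalues at least $c_0/d$, for an absolute constant $c_0>0$.*

*Proof.* Use Appendix A with one sample per class. The matrix $A$ has entry $1$ on the diagonal, $-\theta$ between opposite classes, and $-q$ elsewhere. So (1) holds with all multipliers equal to $1+\theta$.

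Write $\dot w_{\pm i}=a_i\pm a_i'$ and $\dot\mu_{\pm i}=m_i\pm m_i'$. These vectors are the rows of $d\times d$ matrices $a,a',m,m'$ with zero diagonal. Let $\bar a=\sum_ia_i$ and $\bar m=\sum_im_i$. For signs $\omega,\omega'$ and $i\ne k$,

$$\dot S_{\omega i,\omega'k}=\omega'a_{ik}+\omega m_{ki}+\omega\omega'(a'_{ik}+m'_{ki}),$$

and $\dot S$ vanishes when $i=k$. Substitution in (3) gives

$$
\begin{aligned}
H={}&2(1+\theta)\big(\|a-m\|^2+\|a'-m'\|^2\big)-8(q-\theta)\langle a,m\rangle+8q\,\bar a^\top\bar m\\
&+4\beta q\big(\|a\|^2+\|m\|^2-2q\|\bar m\|^2+\|a'+m'^\top\|^2\big).
\end{aligned}
$$

Since $2q(d-1)\le1$, Cauchy–Schwarz gives

$$2q\|\bar m\|^2\le\|m\|^2,\qquad8q\,\bar a^\top\bar m\ge-2q\|\bar a-\bar m\|^2\ge-\|a-m\|^2.$$

Also $8(q-\theta)\langle a,m\rangle\le12q\|a\|^2+4q\|a-m\|^2$. As $q\le1/6$ and $\beta\ge4$,

$$H\ge q\big(\|a\|^2+\|a-m\|^2+\|a'-m'\|^2+\|a'+m'^\top\|^2\big).$$

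These four norms control $a$, $m$, $a'-m'$ and $a'+a'^\top$ with absolute constants. On the tangent space of $\mathcal S$, the matrix $a+a'$ is strictly triangular, so it is controlled by its symmetric part. This controls $a'$ and $m'$ as well. Finally, $q>1/(2d)$. ∎

From now on, write $x=\beta/\sqrt d$.

**Proof of Theorem 4.4 for $x\ge4+\log d$.** By Lemma C.2, $z_0^*$ is the unique minimizer of $f_0$ on a small compact neighbourhood. Writing $u^{(i)}$ for the coordinates of $u$,

$$\psi_{z_0^*}(u)=-u^{(1)}+\tau q\Big[e^{-\beta u^{(1)}}+2\sum_{i\ge2}\cosh(\beta u^{(i)})\Big].$$

Take $T=\{u^{(1)}\le0\}$. The function $y\mapsto\cosh\sqrt y$ is convex. On $\partial T$, Jensen's inequality and the tangent line at $y=x^2$ give

$$\psi_{z_0^*}\ge\tau q\Big[1+2(d-1)\cosh\frac\beta{\sqrt{d-1}}\Big]\ge\tau q\big[1+2(d-1)\cosh x+x\sinh x\big].$$

At $(-1,1,\dots,1)/\sqrt d\in T$, the value is $\tau x+\tau q[e^x+2(d-1)\cosh x]$. Since $x\ge4$ and $e^x\ge54d$, the boundary values exceed it by at least

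$$\tau\big[q(1+x\sinh x-e^x)-x\big]\ge\tau x\,(qe^x/4-1)>0.$$

Lemma C.1 applies. ∎

### Step 3: adding rare classes

**Proof of Theorem 4.4 for $C\sqrt{\log d}\le x<4+\log d$.** When $C$ is large, this range is nonempty only for large $d$. We may thus assume $d$ is large, $x\ge8$ and $\beta\le d$. Also $e^x\le55d$. Below, $P$ denotes a power of $d$ whose exponent may change from line to line. The exponent is always an absolute constant *independent of $C$*.

**(A) Positions.** Let $u^*=(1,\dots,1)/\sqrt d$. Choose $\sigma\in[\frac\beta{8d},\frac\beta{8d}+\frac2d]$ that is a value of $s^\top u^*$ on the cube $\{\pm1/\sqrt d\}^d$. Then $1/d\le\sigma^2=O(\log^2d/d)$.

We claim that there are $N=d^3$ vertices $s_l$ of this cube with $s_l^\top u^*=\sigma$ and

$$\Big\|\frac1N\sum_ls_l-\sigma u^*\Big\|\le2d^{-3/2},\qquad\frac1N\sum_ls_ls_l^\top\succeq\frac{1-o(1)}dI,\qquad\beta s_l^\top s_{l'}\le\frac{x^2}{16}\quad(l\ne l').\tag{12}$$

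Draw them independently and uniformly subject to $s^\top u^*=\sigma$. By symmetry, $\mathbb Es=\sigma u^*$, and $\mathbb Ess^\top$ has eigenvalues $\sigma^2$ and $(1-\sigma^2)/(d-1)$. Each of the two empirical moments has mean squared error at most $1/N$. So each is within $2d^{-3/2}$ of its expectation with probability at least $3/4$.

Given $s_l$, we have $s_l^\top s_{l'}=2\Sigma/d-\sigma$, where $\Sigma$ is a sum of at most $d$ signs drawn without replacement. The mean of this inner product is $\sigma^2\le\beta/(32d)$. Hoeffding (1963) gives $\Pr(\Sigma-\mathbb E\Sigma\ge v)\le e^{-v^2/(2d)}$ for such a sum. With $v=\beta/64$, the last condition in (12) fails with probability at most $d^6e^{-x^2/8192}$. This is below $1/4$ for large $C$, which proves the claim.

**(B) Stability of the enlarged configuration.** Add $N$ rare classes to the cross-polytope, each with the same rational weight

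$$\eta\in[e^{-3x^2/32},\,2e^{-3x^2/32}].$$

Write $z=(z_0,(w_l,\mu_l)_l)$. Let $z^*$ consist of $z_0^*$ and $w_l=\mu_l=s_l$. Put $\Delta_0=\|z_0-z_0^*\|$ and $\Delta_l=\|(w_l,\mu_l)-(s_l,s_l)\|$.

Third derivatives of $f_0$ along unit-speed geodesics are bounded by $P$, because the derivatives of log-sum-exp of order at most three are bounded and $\beta\le d$. Lemma C.2 therefore gives a radius $\varrho=d^{-k}$, with $k\ge3$ absolute, such that

$$f_0(z_0)-f_0(z_0^*)\ge\Delta_0^2/P\qquad\text{on}\qquad\mathcal N=\{z\in\mathcal S:\|z-z^*\|\le\varrho\}.$$

On $\mathcal N$, every exponent $\beta w_c^\top\mu_{c'}$ is within $1$ of its value at $z^*$. Exponentials linking a rare class with a frequent one are thus at most $e^{x+1}\le P$. Those linking two different rare classes are at most $e^{1+x^2/16}$. The frequent classes contribute at least $1$ to each $Z_c$. Expanding the logarithms in $\eta$ gives

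$$f(z)=f_0(z_0)+\eta\sum_lG(w_l,\mu_l)+\mathcal E(z),\qquad|\mathcal E(z)|\le P\big(\eta\Delta_0+\eta^2e^{x^2/16}\big),$$

where the first-order term, evaluated at $z_0=z_0^*$, is

$$G(w,\mu)=-w^\top\mu+2\tau q\sum_i\cosh(\beta\mu^{(i)})+\tau\log\Big(2\sum_i\cosh(\beta w^{(i)})\Big).$$

The function $y\mapsto\cosh(\beta\sqrt y)$ has second derivative at least $\beta^4/12$. Hence, for every unit vector $\mu$,

$$\sum_i\cosh(\beta\mu^{(i)})\ge d\cosh x+\frac{\beta^4}{24}\sum_i\Big((\mu^{(i)})^2-\frac1d\Big)^2.$$

The last sum is at least $\|\mu-s_l\|^2/d$ when $\|\mu-s_l\|\le1/\sqrt d$. The same inequality shows that the third term of $G$ is minimized at $w=s_l$. The first term equals $\frac12\|w-\mu\|^2-1$. Together these give $G(w_l,\mu_l)-G(s_l,s_l)\ge\Delta_l^2/P$.

Let $z$ minimize $f$ on $\mathcal N$. Comparing with $z^*$ yields

$$\Delta_0^2+\eta\sum_l\Delta_l^2\le P\big(\eta\Delta_0+\eta^2e^{x^2/16}\big).$$

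Use $P\eta\Delta_0\le\frac12\Delta_0^2+\frac12P^2\eta^2$ and divide by $\eta\le1$. We obtain

$$\|z-z^*\|^2\le P\eta e^{x^2/16}\le2Pd^{-C^2/32}.$$

For large $C$, this puts $z$ in the interior of $\mathcal N$. We also have $N\eta e^{x^2/16}\le d^{-2}$.

**(C) The trap.** Let $T=\{u:\|u\|=1,\ \|u-u^*\|\le\tau\}$. It does not contain $\mu_1$, which is close to $e_1$. On $T$, the linear term and the frequent classes contribute at most $P$ in absolute value to $\psi_z$. For the rare classes, $Z_l=(1+O(d^{-2}))\,2d\cosh x$. With $v=\beta(u-u^*)$, we therefore have, uniformly on $T$,

$$\psi_z(u)=O(P)+\big(1+O(d^{-2})\big)\,\frac{\tau\eta Ne^{\beta\sigma}}{2d\cosh x}\cdot\frac1N\sum_le^{s_l^\top v}.$$

The last average equals $1$ at $u^*$. On $\partial T$ we have $\|v\|=1$ and $v^\top u^*=-\tau/2$. Since $e^y\ge1+y+y^2/3$ for $|y|\le1$, the bounds (12) give

$$\frac1N\sum_le^{s_l^\top v}\ge1-\frac{\sigma\tau}2+\frac{1-o(1)}{3d}=1+\Big(\frac13-\frac1{16}-o(1)\Big)\frac1d\ge1+\frac1{4d}.$$

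Finally, $\beta\sigma\ge x^2/8$, so $\eta e^{\beta\sigma}\ge e^{x^2/32}\ge d^{C^2/32}$. Hence

$$\min_{\partial T}\psi_z-\psi_z(u^*)\ge d^{C^2/32}/P-P>0$$

for large $C$. Lemma C.1 applies with $K=d^3+2d$. ∎

### Step 4: examples near the simplex dimension

**Proof of Proposition 4.5(a).** Choose $\varphi\in(0,\pi/2)$ with $\beta\sin^2\varphi>\cos\varphi$. Put both prototypes at angle $0$, and the two features of each class at angles $\pm\varphi$. All similarities are equal, so $\mathcal L_{\rm NONL}=\log2$ and $\mathcal L_{\rm NTCE}=\log4$.

In a nearby configuration, let the features of class $c$ make angles $\gamma_c\pm\varphi_c$ with the prototype of the other class. Here $\gamma_c$ is near $0$ and $\varphi_c$ is near $\varphi$. Since $w_c^\top\mu_c\le\|\mu_c\|=\cos\varphi_c$,

$$\mathcal L_{\rm NONL}-\log2\ge\frac12\sum_c\big[\log\cosh(\beta\sin\varphi_c\sin\gamma_c)-\beta\cos\varphi_c(1-\cos\gamma_c)\big].$$

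Each bracket equals $\frac12\beta\gamma_c^2(\beta\sin^2\varphi_c-\cos\varphi_c)+O(\gamma_c^4)$, which is nonnegative nearby. So the configuration is a local minimizer of NONL.

For NTCE, split each denominator into its two class sums and apply the AM–GM inequality. The own-class sum is at least $2e^{\beta w_c^\top\mu_c}$. This gives $\mathcal L_{\rm NTCE}\ge\frac32\log2+\frac12\mathcal L_{\rm NONL}$, which is at least $\log4$ nearby. ∎

**Proof of Proposition 4.5(b).** Take all $\nu_c=1$. By Theorem 4.1(b), the aligned regular simplex $z$ is the unique minimizer of $f$ on $\mathcal S$. At this point

$$\psi_z(u)=-w_1^\top u+\frac\tau d\sum_{c\ne1}e^{\beta(w_c^\top u+1/d)}.$$

Put $p=e^{2\beta/d}/d$. At $u=-w_1$, the Euclidean gradient is $(1+p)u$, so $u$ is critical on the sphere. Since $\sum_cw_cw_c^\top=\frac KdI$, the Riemannian Hessian there is $\beta pK/d-1-p$ times the identity. For $\beta\ge K/2$,

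$$p\Big(\frac{\beta K}d-1\Big)\ge\frac ed\cdot\frac{d^2+1}{2d}>1.$$

Thus $-w_1$ is a strict local minimizer of $\psi_z$. Lemma C.1 applies with a small cap around it. ∎
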